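# On the least mean number of local minimizers and saddle points in discretizations of semi-infinite minimax problems

Claude

*Autonomous unpublished manuscript*

We count the stationary points into which a nondegenerate stationary point of a semi-infinite minimax problem breaks up when the index set is discretized. The count is averaged over small linear perturbations of the cost and is taken in the limit of fine, but otherwise arbitrary, grids. Write the reduced Hessian as $G+A$, where $A$ is obtained by freezing the active indices and $G\succeq0$ accounts for their motion. We prove lower and upper bounds for every Morse index. For $G\succ0$ the lower bound is a rule of signs: the runs of equal sign among the coefficients of $\det(G+tA)$, summed and normalized, bound the numbers of points of index $0,1,2,\dots$. If, in addition, there is a single, interior, nondegenerate active index in a cube whose dimension exceeds the number of variables, then one discretization attains all the lower bounds and another attains all the upper bounds. The proof of the lower bound uses holomorphic Morse inequalities.

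*Key words:* Semi-infinite optimization, consistent approximations, spurious local minimizers, rule of signs, laminates, holomorphic Morse inequalities.

## 1. Introduction

The function $\psi(x)=\max_{y\in Y}\phi(x,y)$ is usually minimized by replacing $Y$ with finite sets $Y_N$. Polak [12] showed that uniform grids on an interval give consistent approximations. Thus limits of stationary points are stationary, and limits of uniformly strict local minimizers are local minimizers. He also drew attention to the worst remaining possibility, in which local minimizers converge to a global maximizer [12, Fig. 2.1]. Later work has dealt with rates of convergence [16], with composite problems [13], and with limits of stationary points under adaptive discretization [14].

The worst possibility does occur. Take $\phi(x,y)=xy-\frac12y^2-x^2$ and $Y=[-1,1]$. The origin is the global maximizer of $\psi$, yet it is a strict local minimizer for every symmetric grid that omits $y=0$. This minimizer disappears if we add $y=0$ to the grid, but to do so we must know the active index in advance. It is therefore natural to perturb the cost by a small linear term, unknown to the designer of the grids, and to ask: *how few local minimizers can a discretization have on average?*

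The closest earlier result that we know is due to Domokos, Lángi and Szabó [4]; see also [5]. They counted the equilibria of equidistant polyhedral approximations to a convex surface in $\mathbb R^3$. Their mean counts are the normalized absolute values of the coefficients of a quadratic polynomial whose roots have the same sign. In minimax problems the corresponding roots can have both signs. The mean count can then depend on the grids, and choosing the grids becomes an extremal problem.

In this paper we examine that problem near a nondegenerate stationary point with reduced Hessian $H=G+A$. Suppose that $G\succ0$, and divide the nonzero coefficients of
$$\det(G+tA)=d_0+d_1t+\dots+d_nt^n$$
into maximal runs of equal sign, numbered $0,1,2,\dots$. We show that for every discretization, the mean number of stationary points of index $i$ is asymptotically at least the absolute value of the sum of the $i$th run, divided by $|\det H|$. In particular, the bound for local minimizers comes from stopping the expansion at its first change of sign. We also treat singular $G$ and give an upper bound. Both bounds are attained when $G\succ0$, $Y=[0,1]^d$ with $d>n$, and there is one active index, which is interior and nondegenerate.

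Weak continuity of minors (see [1, 10]) determines alternating sums of these counts. It cannot tell whether a positive coefficient $d_2$ is carried by minimizers or by saddles of index two. We decide this by a Jensen inequality, akin to those of Šverák [17] and Faraco and Zhong [6], but proved differently. We first construct an extremal oscillation. We then compare it with every other one, using Demailly's inequalities [3] and the fact that the cohomology of a very general complete intersection does not depend on a metric.

In Section 2 we define the counts and the bounds. In Section 3 we construct the extremal oscillations, and in Section 4 we prove that they are extremal. Section 5 contains the main results, Theorems 5.2 and 5.3, and a consequence for optimality functions.

## 2. Preliminaries

Let $Y$ be a compact metric space, and let $\phi:\mathbb R^n\times Y\to\mathbb R$ be continuous together with $\nabla_x\phi$ and $\phi_{xx}$. A *discretization* is any sequence of finite sets $Y_N\subset Y$ that converges to $Y$ in the Hausdorff distance. Let $\psi(x)\triangleq\max_{Y}\phi(x,\cdot)$ and $\psi_N(x)\triangleq\max_{Y_N}\phi(x,\cdot)$. For $c\in\mathbb R^n$, consider
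$$\mathrm{MMP}(c):\quad\min_x\ \psi(x)-\langle c,x\rangle,\tag{2.1a}$$
$$\mathrm{MMP}_N(c):\quad\min_x\ \psi_N(x)-\langle c,x\rangle.\tag{2.1b}$$
The sets $Y_N$ do not depend on $c$. A point $x$ is *stationary* if $c=\int\nabla_x\phi(x,y)\,d\mu(y)$ for some probability measure $\mu$, called a multiplier, on the maximizers of $\phi(x,\cdot)$ in $Y$, respectively $Y_N$. We write $\operatorname{ind}M$ for the number of negative eigenvalues of $M$, and $M|_E$ for the matrix of the restricted form in an orthonormal basis of a subspace $E$.

We impose the usual nondegeneracy conditions; cf. [8].

**Assumption 2.1.** (i) The function $\phi(\hat x,\cdot)$ has finitely many maximizers. They have disjoint compact neighborhoods in each of which, for $x$ near $\hat x$, $\phi(x,\cdot)$ has a unique maximizer $y_k(x)$. The functions $\psi^k(x)\triangleq\phi(x,y_k(x))$ are $C^2$.

(ii) The vectors $\nabla\psi^k(\hat x)$ are affinely independent, and $\sum\lambda_k\nabla\psi^k(\hat x)=0$ with $\lambda_k>0$ and $\sum\lambda_k=1$.

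(iii) Let $T$ be the subspace orthogonal to the differences of these vectors. Then $H\triangleq\sum\lambda_k\nabla^2\psi^k(\hat x)|_T$ is nonsingular.

We define
$$A\triangleq\sum_k\lambda_k\phi_{xx}(\hat x,y_k(\hat x))|_T,\qquad G\triangleq H-A.\tag{2.2}$$
Since $\psi^k-\phi(\cdot,y_k(\hat x))$ has a minimum at $\hat x$, we have $G\succeq0$.

By the implicit function theorem, there are a closed ball $D$ about $\hat x$ and an open ball $C$ about $0$ with the following property. For $c\in\bar C$, the problem $\mathrm{MMP}(c)$ has exactly one stationary point $x(c)$ in $D$. It lies in $\operatorname{int}D$, is $C^1$ in $c$, and satisfies the analogue of Assumption 2.1. Thus $T,A,G,H$ become continuous functions of $c$. By compactness and uniqueness, stationary points of $\mathrm{MMP}_N(c_N)$ in $D$ converge to $x(c)$ whenever $c_N\to c\in\bar C$, and their multipliers converge to that of $x(c)$.

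On an arbitrary grid the active gradients may be affinely dependent, so we define the index through the Moreau envelope. Fix $\rho>0$ with $\phi_{xx}+\rho I\succeq I$ on $D\times Y$, and let
$$e_N(z)\triangleq\max_{x\in D}\{\langle z,x\rangle-\psi_N(x)-\tfrac12\rho\|x\|^2\},\tag{2.3a}$$
$$x_N\triangleq\nabla e_N,\qquad c_N(z)\triangleq z-\rho x_N(z),\qquad P_N\triangleq\nabla^2e_N.\tag{2.3b}$$
We use the subscript $\infty$ when $\psi_N$ is replaced by $\psi$. The $e_N$ are convex with 1-Lipschitz gradients. They converge uniformly to $e_\infty$, and hence $x_N\to x_\infty$ uniformly. A point $x\in\operatorname{int}D$ is stationary for $\mathrm{MMP}_N(c)$ if and only if $x=x_N(c+\rho x)$.

Differentiating the optimality conditions shows that $c_\infty$ is a $C^1$ diffeomorphism of the open set $O\triangleq\{c+\rho x(c)\mid c\in C\}$ onto $C$, and that on $O$,
$$P_\infty=(H+\rho I)^{-1}\ \text{ on }T,\qquad P_\infty=0\ \text{ on }T^\perp.\tag{2.4}$$

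**Definition 2.2.** A stationary point $x\in\operatorname{int}D$ of $\mathrm{MMP}_N(c)$ is *nondegenerate of index $i$* if $I-\rho P_N(c+\rho x)$ exists, is nonsingular, and has index $i$. We denote the number of such points by $\nu_{N,i}(c)$.

Up to the factor $\rho$, this matrix is the Hessian of the Moreau envelope of the cost. Hence a nondegenerate point is a local minimizer exactly when $i=0$, and it is then strict. By (2.4), the index is that of the reduced Hessian whenever the analogue of Assumption 2.1 holds. By the area formula for $c_N$, for almost every $c$ the stationary points in $\operatorname{int}D$ are finite in number and nondegenerate.

Next we define the bounds. Let $\operatorname{var}$ denote the number of sign changes in a sequence, zeros being ignored.

**Definition 2.3.** For symmetric matrices $G\succeq0$ and $A$, let $p(t)\triangleq\det(G+tA)=\sum d_jt^j$. When $d_j\ne0$, put
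$$\iota_j\triangleq\operatorname{ind}A-\operatorname{var}(d_j,d_{j+1},\dots).\tag{2.5a}$$
When $p(1)\neq0$, let $t_1,\dots,t_q$ be the positive roots of $p$, with multiplicity, and define $L_i$ and $U_i$ by
$$L_i\triangleq\frac1{|p(1)|}\sum_{j:\ \iota_j=i}|d_j|,\qquad \sum_iU_i\zeta^i\triangleq\zeta^{\operatorname{ind}A-q}\prod_{k=1}^q\frac{t_k+\zeta}{|t_k-1|}.\tag{2.5b}$$

These numbers depend only on $\operatorname{ind}A$ and on $p$ up to a positive factor.

**Lemma 2.4.** (a) *If $G\succ0$, then $\iota_j=\operatorname{var}(d_0,\dots,d_j)$. In general, $\iota_j$ is locally constant on the set of pairs with $d_j\ne0$.*

(b) *$L_i$ and $U_i$ are continuous on the set of pairs with $p(1)\ne0$.*

(c) *Each of the inequalities $L_0>0$, $U_0>0$ holds if and only if $A$ is positive definite on $\ker G$.*

**Proof.** Suppose that $p\not\equiv0$. Then $G$ is positive definite on $\ker A$, so both $p$ and $p_\varepsilon(t)\triangleq\det(G+\varepsilon I+tA)$ have degree $\operatorname{rank}A$. For $\varepsilon>0$ the roots of $p_\varepsilon$ are real, and exactly $\operatorname{ind}A$ of them are positive. They converge to the roots of $p$, which are therefore real.

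(a) For a polynomial with only real roots, Descartes' rule is exact. This gives the first assertion. Moreover, in such a polynomial a zero coefficient lying between nonzero ones has nonzero neighbors of opposite signs. Hence the variation of a stretch of coefficients with nonzero ends is stable under small real-rooted perturbations. It follows that $\iota_j$ is locally constant where $G\succ0$, and that $\iota_j(G,A)=\iota_j(G+\varepsilon I,A)$ for small $\varepsilon$. In a small ball about any pair, the pairs with $G\succ0$ form a convex set, and (a) follows.

(b) For $L_i$ this follows from (a). The index of $G+tA$ is nondecreasing in $t>0$. Let $\tau_k\in[0,\infty]$ be the infimum of those $t>0$ for which it is at least $k$. When $p(t)\neq0$ this index is locally constant in $(G,A)$, so $\tau_k$ is continuous. Passing to the limit from $p_\varepsilon$, we see that the finite $\tau_k$ are $t_1,\dots,t_q$ and $\operatorname{ind}A-q$ zeros. Thus $\sum U_i\zeta^i=\prod_k(\tau_k+\zeta)/|\tau_k-1|$, where $\tau_k=\infty$ contributes the factor 1. This product is continuous.

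(c) Each inequality is equivalent to $q=\operatorname{ind}A$, that is, to $\tau_1>0$. This says that $G+tA\succ0$ for small $t>0$, which holds exactly when $A$ is positive definite on $\ker G$. □

## 3. Extremal distributions of Hessians

We will see that, after a linear change of variables, the matrices $P_N$ are nearly orthogonal projections. This section and the next study such Hessians without reference to the minimax problem.

Let $\mathcal P$ be the set of real symmetric $n\times n$ matrices with $0\preceq\Pi\preceq I$. Let $\mathcal P^\circ$ be its interior, $\mathcal E$ the set of orthogonal projections, and $Q\triangleq[0,1]^n$. For Hermitian $M$, let $F_i(M)\triangleq|\det M|$ if $\operatorname{ind}M=i$, and $F_i(M)\triangleq0$ otherwise. The function $F_i$ is continuous.

Given a symmetric $A$ and $\Pi\in\mathcal P$, we apply Definition 2.3 to the pair $(I-\Pi,\Pi^{1/2}A\Pi^{1/2})$. With $T=\operatorname{ran}\Pi$ and $G=(\Pi|_T)^{-1}-I$, its polynomial is
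$$p_\Pi(t)=\sum_jd_j(\Pi,A)t^j=\det\big(I+(tA-I)\Pi\big)=\frac{\det(G+tA|_T)}{\det(I+G)}.\tag{3.1}$$
Each $d_j$ is a linear combination of minors of $\Pi$, and hence is affine on rank-one segments.

Let $\ell_{ij}(\Pi,A)\triangleq|d_j(\Pi,A)|$ if $d_j\neq0$ and $\iota_j=i$, and let $\ell_{ij}\triangleq0$ otherwise. By Lemma 2.4(a), $\ell_{ij}$ is continuous. If $\Pi$ is the projection onto $S$, then
$$\ell_{ij}(\Pi,A)=\begin{cases}F_i(A|_S)&\text{if }\dim S=j,\\0&\text{otherwise.}\end{cases}\tag{3.2}$$

For $\Pi\in\mathcal P^\circ$, choose coordinates in which $G=\sum\xi_l^2$ and $A=\sum a_l\xi_l^2$. Put $A_\pm\triangleq\sum\max\{\pm a_l,0\}\xi_l^2$. Then, if $p_\Pi(1)\ne0$,
$$|p_\Pi(1)|\sum_iU_i(\Pi,A)\zeta^i=\det\big(I+(A_++\zeta A_--I)\Pi\big).\tag{3.3}$$

**Definition 3.1.** A probability measure on $\mathcal P$ is *elementary* if it is the distribution on $Q$ of a function $\Pi_0+\nabla^2v$ with values in $\mathcal P^\circ$, where $v\in C_c^\infty(\operatorname{int}Q)$. Its barycenter is then $\Pi_0$. A weak limit of elementary measures is *admissible*.

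The next lemma and the splitting construction after it are standard tools for gradient Young measures [9, 10]. We include the arguments because of the constraint $\Pi\in\mathcal P$.

**Lemma 3.2.** (a) *Suppose that $g_k\in C^{1,1}(Q)$ converge in $C^1$ to $g(w)=\frac12\langle\Pi_0w,w\rangle$, that $\operatorname{ess\,sup}\operatorname{dist}(\nabla^2g_k,\mathcal P)\to0$, and that the distributions of $\nabla^2g_k$ converge to $\sigma$. Then $\sigma$ is admissible, with barycenter $\Pi_0$.*

(b) *Every admissible measure is a limit of elementary measures with rational barycenters. If its barycenter lies in $\mathcal P^\circ$, it is also a limit of elementary measures with that same barycenter.*

**Proof.** In (a), $\Pi_0\in\mathcal P$, since it is the limit of the means of $\nabla^2g_k$. For a cutoff function $0\le\chi\le1$,
$$\Pi_0+\nabla^2[\chi(g_k-g)]=(1-\chi)\Pi_0+\chi\nabla^2g_k+o(1)$$
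uniformly. Let $\chi$ increase slowly to 1, and mollify. We obtain $v_k\in C_c^\infty(\operatorname{int}Q)$ and positive $\varepsilon_k\to0$ such that $\Pi_0+\nabla^2v_k$ stays within $\varepsilon_k$ of $\mathcal P$ and its distribution tends to $\sigma$. In (b), such $v_k$ exist by definition.

Put $\kappa_k=5\varepsilon_k$, and take a rational symmetric $\Pi_k$ within $\varepsilon_k$ of $(1-\kappa_k)\Pi_0+\frac12\kappa_kI$. Then $\Pi_k+(1-\kappa_k)\nabla^2v_k$ has values in $\mathcal P^\circ$. If $\Pi_0\in\mathcal P^\circ$, we may instead use $\Pi_0+(1-\sqrt{\varepsilon_k})\nabla^2v_k$. □

Suppose that $\Pi=\lambda\Pi_++(1-\lambda)\Pi_-$, with $0<\lambda<1$, $\Pi_\pm\in\mathcal P$ and $\Pi_+-\Pi_-=aa^T$. To *split* an atom at $\Pi$ is to divide its mass between $\Pi_+$ and $\Pi_-$ in these proportions. Finitely many splittings of a point mass give an admissible measure, called a laminate.

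To see this, consider an open set on which a smooth function has Hessian $\Pi$, and add $\delta^2\chi(w)\vartheta(\langle a,w\rangle/\delta)$ there. Here $\chi$ is a cutoff function. The function $\vartheta$ is smooth and periodic, with $-\lambda\le\vartheta''\le1-\lambda$, and $\vartheta''$ takes the extreme values on most of a period. The new Hessian is within $O(\delta)$ of $[\Pi_-,\Pi_+]$ and equals $\Pi_\pm$ on open sets of nearly the required measures. Now iterate and apply Lemma 3.2(a).

**Theorem 3.3.** *Let $\Pi_0\in\mathcal P^\circ$ and let $A$ be symmetric.*

(a) *There is an admissible measure $\sigma$ on $\mathcal E$, with barycenter $\Pi_0$, such that $\int\ell_{ij}(\Pi,A)\,d\sigma=\ell_{ij}(\Pi_0,A)$ for all $i,j$.*

(b) *If $p_{\Pi_0}(1)\ne0$, there is also one such that $\sum_j\int\ell_{ij}(\Pi,A)\,d\sigma=|p_{\Pi_0}(1)|\,U_i(\Pi_0,A)$ for all $i$.*

**Proof.** (a) The admissible measures on $\mathcal E$ with barycenter $\Pi_0$ form a compact set, and $\ell_{ij}$ is continuous. Hence we may perturb $A$ and assume that all $d_j(\Pi_0,A)$ are nonzero.

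Say that $\Pi$ has *type* $(s,r)$ if $s$ of its eigenvalues equal 1 and $r$ lie in $(0,1)$. By (3.1), only $d_s,\dots,d_{s+r}$ can then be nonzero. Call $\Pi$ *full* if all of them are. It suffices to split a full $\Pi$ with $r\ge1$ into two full matrices with smaller $r$, along a segment on which every $\ell_{ij}$ is affine.

Let $T,G$ be as in (3.1). Since $d_s\neq0$, the form $A$ is nondegenerate on $\ker G$. Diagonalizing on its $A$-orthogonal complement in $T$, we can write $G=\sum_{l=1}^r\xi_l^2$, with $A|_T$ the direct sum of $A|_{\ker G}$ and $\sum a_l\xi_l^2$. Put
$$G^\tau\triangleq G+\frac\tau r(\xi_1+\dots+\xi_r)^2,\qquad\tau\ge-1.\tag{3.4a}$$
(Directions with equal weights on all eigenvectors are familiar from the theory of differentiators [11].) Let $\Pi^\tau$ equal $(I+G^\tau)^{-1}$ on $T$ and $0$ on $T^\perp$. By the Sherman–Morrison formula, as $\tau$ runs over $[-1,\infty]$, $\Pi^\tau$ runs over a rank-one segment in $\mathcal P$ with $\Pi$ in its interior. Its endpoints have types $(s+1,r-1)$ and $(s,r-1)$.

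Let $f(t)\triangleq\prod(1+ta_l)$. Then $\det(G^\tau+tA|_T)$ is a constant multiple of
$$t^sf(t)\Big(1+\frac\tau r\sum_l\frac1{1+ta_l}\Big)=t^s\Big(f(t)+\frac\tau r\big(rf(t)-tf'(t)\big)\Big).$$
Also, $\det(I+G^\tau)=(1+\gamma\tau)\det(I+G)$ for some $\gamma\in(0,1)$. Therefore
$$d_{s+k}(\Pi^\tau,A)=\frac{1+\tau(r-k)/r}{1+\gamma\tau}\,d_{s+k}(\Pi,A),\qquad k=0,\dots,r.\tag{3.4b}$$
This shows that both endpoints are full, and that none of these coefficients vanishes inside the segment. By Lemma 2.4(a), the corresponding $\iota_j$ are constant there. Hence every $\ell_{ij}$ is affine on the segment.

(b) Use the coordinates of (3.3) at $\Pi_0$, and split successively along $G+\tau\xi_l^2$, $l=1,\dots,n$. The resulting laminate is supported on projections $\Pi$ onto coordinate subspaces $S$. For these,
$$\sum_iF_i(A|_S)\zeta^i=\det\big((A_++\zeta A_-)|_S\big)=\det\big(I+(A_++\zeta A_--I)\Pi\big).$$
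The last expression is affine on rank-one segments, so (3.2) and (3.3) give the result. □

## 4. A Jensen inequality from holomorphic Morse theory

We now show that the measures of Theorem 3.3 are extremal. We first extend (3.2) to $\mathcal P^\circ$ in a different way.

For Hermitian $G\succ0$, let $h_{j,G}$ be the probability measure on complex $j$-planes $E\subset\mathbb C^n$ that is invariant under the unitary group of $G$. Define
$$\Psi_{ij}(G,A)\triangleq\binom nj\det G\int\frac{F_i(A|_E)}{\det(G|_E)}\,dh_{j,G}(E),\tag{4.1a}$$
$$\Phi_{ij}(\Pi,A)\triangleq\det\Pi\cdot\Psi_{ij}(\Pi^{-1}-I,A)=\int F_i(A|_E)\,d\mu_{j,\Pi}(E).\tag{4.1b}$$
Here $\mu_{j,\Pi}$ is the positive measure read off from (4.1a); it does not depend on $A$. Expanding $\det(G+tM)$ in principal minors and averaging over $G$-orthonormal bases, we obtain, for every real symmetric $M$,
$$\int\det(M|_E)\,d\mu_{j,\Pi}(E)=d_j(\Pi,M).\tag{4.2}$$

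**Lemma 4.1.** *If elementary measures $\sigma_k$ converge to a measure $\sigma$ on $\mathcal E$, and $A_k\to A$, then $\int\Phi_{ij}(\Pi,A_k)\,d\sigma_k\to\int\ell_{ij}(\Pi,A)\,d\sigma$.*

**Proof.** By (4.2) with $M=I$, the masses of the $\mu_{j,\Pi}$ are bounded. As $\Pi$ tends to the projection $\Pi_S$ onto $S$, they tend to 1 if $\dim S=j$, and to 0 otherwise. In the first case, (4.2) with $M=\Pi_S$ gives
$$\int\big(1-\det(\Pi_S|_E)\big)\,d\mu_{j,\Pi}\to0.$$
The integrand is positive except at $E=S\otimes\mathbb C$, so $\mu_{j,\Pi}$ tends to the unit mass at this plane. By (3.2) and compactness, $\Phi_{ij}-\ell_{ij}$ is bounded and tends to zero with $\operatorname{dist}(\Pi,\mathcal E)$, uniformly for bounded $A$. The lemma follows. □

We will use the following four facts. Curvature forms are normalized to represent the first Chern class.

**(F1)** (Demailly [3].) Let $Z$ be a compact complex manifold of dimension $j$, and $\mathcal A$ a Hermitian holomorphic line bundle with curvature form $\alpha$. Let $Z(i)$ be the set where $\alpha$ is nondegenerate of index $i$. Then
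$$\limsup_{k\to\infty}\frac{j!}{k^j}\dim H^i(Z,\mathcal A^k)\le\int_{Z(i)}(-1)^i\alpha^j.$$
By the Riemann–Roch theorem, the alternating sum over $i$ of the normalized dimensions tends to $\int_Z\alpha^j$.

**(F2)** (Bertini and semicontinuity [7, II.8.18, III.12.8].) Let $X$ be a projective manifold of dimension $n$, and let $1\le j<n$. The $(n-j)$-tuples of sections of a very ample line bundle that vanish transversally form a nonempty Zariski open set. For a fixed line bundle on $X$, the dimensions of its cohomology groups on their zero sets are constant on a smaller nonempty Zariski open set.

**(F3)** (Tian [18].) Let $\mathcal G$ be a Hermitian line bundle on $X$ with positive curvature form $\omega$. Embed $X$ in projective space by an $L^2$-orthonormal basis of $H^0(X,\mathcal G^m)$. Then $m^{-1}$ times the induced Fubini–Study form converges uniformly to $\omega$ as $m\to\infty$.

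**(F4)** (Crofton's formula.) Let $\Omega$ be the Fubini–Study form on an $n$-dimensional projective manifold $X$. Let $Z$ be the intersection of $X$ with a uniformly random linear subspace of codimension $n-j$. For a continuous function $F$ of complex tangent $j$-planes,
$$\mathbb E\int_ZF(T_xZ)\,\Omega^j=\int_X\bar F(x)\,\Omega^n,$$
where $\bar F(x)$ is the unitarily invariant average over $j$-planes in $T_xX$.

For (F4), apply the coarea formula to the incidence manifold. The unitary group is transitive on triples consisting of a point, a tangent $n$-plane, and a $j$-plane in it. This gives the formula up to a constant, and $F=1$ shows that the constant is 1.

Very general complete intersections were used to study asymptotic cohomology in [2], and (F3) was combined with random sections in [15]. The next proof borrows both devices.

**Lemma 4.2.** *Let $\Pi_0\in\mathcal P^\circ$ and $A$ be rational, and fix $j$. There are numbers $b_i\ge0$, with $\sum_i(-1)^ib_i=d_j(\Pi_0,A)$, such that every elementary measure $\sigma$ with barycenter $\Pi_0$ satisfies*
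$$\int\Phi_{ij}(\Pi,A)\,d\sigma\ge b_i\quad\text{for all }i.$$

**Proof.** Let $G_0\triangleq\Pi_0^{-1}-I$. Given $\sigma$, extend the function $v$ of Definition 3.1 periodically, and put $g(w)=\frac12\langle\Pi_0w,w\rangle+v(w)$. The convex conjugate of $g$ is $\frac12\langle\Pi_0^{-1}x,x\rangle+u(x)$, where $u$ is smooth and $\Pi_0\mathbb Z^n$-periodic. At $x=\nabla g(w)$,
$$G_0+\nabla^2u(x)=\nabla^2g(w)^{-1}-I\succ0.$$
By this change of variables, $\int\Phi_{ij}\,d\sigma$ is $\det\Pi_0$ times the mean of $\Psi_{ij}(G_0+\nabla^2u,A)$. Since $\Pi_0$ is rational, we can make $u$ periodic under $\mathbb Z^n$ by replacing it with $k^{-2}u(kx)$ for a suitable integer $k$.

It therefore suffices to find $\beta_i\ge0$ whose alternating sum is the coefficient $d$ of $t^j$ in $\det(G_0+tA)$, and such that
$$\int_Q\Psi_{ij}(G_0+\nabla^2u,A)\,dx\ge\beta_i\tag{4.3}$$
for all smooth $\mathbb Z^n$-periodic $u$ with $G_0+\nabla^2u\succ0$. For $j=0$ and $j=n$ the integrals do not depend on $u$, and we take them as the $\beta_i$. Let $0<j<n$. By homogeneity we may assume that $G_0$ and $A$ are integer matrices.

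Consider the torus $X\triangleq\mathbb C^n/(\mathbb Z^n+\sqrt{-1}\,\mathbb Z^n)$. For a Hermitian matrix function $M$, put
$$\omega_M\triangleq\tfrac{\sqrt{-1}}2\sum M_{ab}\,dz_a\wedge d\bar z_b.$$
Then $\omega_M^n$ is $n!\det M$ times the volume form. The forms $\omega_A$ and $\omega_{G_0}$ have integer periods, so they are the curvature forms of Hermitian holomorphic line bundles $\mathcal A$ and $\mathcal G$. The bundle $\mathcal G$ is ample. Multiplying its metric by $\exp(-4\pi u(\operatorname{Re}z))$ changes its curvature form to $\omega_{G_0+\nabla^2u}$.

For large $m$, let $Z$ be the zero set of $n-j$ sections of $\mathcal G^m$. By (F2), outside a Lebesgue null set of such tuples, $Z$ is smooth and $\dim H^i(Z,\mathcal A^k)$ has a fixed value $h^i_m(k)$ for all $i,k$. By (F1), along some sequence of $k$ the numbers $j!k^{-j}h^i_m(k)$ have limits $\beta_{i,m}\ge0$, and
$$\sum_i(-1)^i\beta_{i,m}=m^{n-j}\int_X\omega_A^j\wedge\omega_{G_0}^{n-j}=m^{n-j}j!\,(n-j)!\,d.\tag{4.4a}$$
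*The numbers $\beta_{i,m}$ have been defined without reference to $u$.*

Now fix $u$. Embed $X$ as in (F3), using the metric determined by $u$, and write the induced Fubini–Study form as $m\omega_{G_m}$. Then $G_m\to G_0+\nabla^2u$ uniformly. By (F1), for almost every $Z$,
$$\beta_{i,m}\le\int_Z\frac{F_i(A|_{T_xZ})}{\det(G_m|_{T_xZ})}\,\omega_{G_m}^j.$$
Independent standard Gaussian sections have an absolutely continuous law and define a uniformly random linear subspace. Taking expectations and using (F4), we obtain
$$\beta_{i,m}\le m^{n-j}j!\,(n-j)!\int_X\Psi_{ij}(G_m,A)\,d\mathrm{vol}.\tag{4.4b}$$
The case $u=0$ shows that the numbers $\beta_{i,m}/(m^{n-j}j!\,(n-j)!)$ are bounded. Let $\beta_i$ be their limits along one subsequence. Then (4.4a) gives the alternating sum, and (4.4b) gives (4.3) for every $u$. □

The lemma does not identify the $b_i$. The extremal measure of Section 3 does.

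**Theorem 4.3.** *Let $\sigma$ be an admissible measure on $\mathcal E$ with barycenter $\Pi_0\in\mathcal P$, and let $A$ be symmetric. Then, for all $i,j$,*
$$\int\ell_{ij}(\Pi,A)\,d\sigma\ge\ell_{ij}(\Pi_0,A).\tag{4.5a}$$
*If $p_{\Pi_0}(1)\neq0$, then*
$$L_i(\Pi_0,A)\le\frac1{|p_{\Pi_0}(1)|}\int F_i(A|_{\operatorname{ran}\Pi})\,d\sigma\le U_i(\Pi_0,A).\tag{4.5b}$$

**Proof.** First consider any data as in Lemma 4.2. By Lemma 3.2(b), the measure of Theorem 3.3(a) is a limit of elementary measures with the same barycenter. Lemmas 4.1 and 4.2 then give $b_i\le\ell_{ij}$ at that barycenter. So all the $b_i$ vanish except possibly $b_{\iota_j}$. Their alternating sum is $d_j$, and hence $b_i=\ell_{ij}$ for every $i$.

Now approximate the given $\sigma$ by elementary measures $\sigma_k$ with rational barycenters $\Pi_k$, and approximate $A$ by rational $A_k$. We have shown that
$$\int\Phi_{ij}(\Pi,A_k)\,d\sigma_k\ge\ell_{ij}(\Pi_k,A_k).$$
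Lemma 4.1 and the continuity of $\ell_{ij}$ give (4.5a). Summing over $j$ gives the first inequality in (4.5b).

For the second, let $A=A_+-A_-$ be the decomposition in (3.3) at $\Pi_k$. On any complex subspace $E$, the semidefinite forms $A_\pm$ can be diagonalized simultaneously by congruence. This shows that $F_i(A|_E)$ is at most the coefficient of $\zeta^i$ in $\det((A_++\zeta A_-)|_E)$. By (4.2), $\sum_j\Phi_{ij}(\Pi,A)$ is therefore at most the coefficient of $\zeta^i$ in
$$\det\big(I+(A_++\zeta A_--I)\Pi\big).$$
The mean of a minor of $\Pi_k+\nabla^2v$ equals the same minor of $\Pi_k$. Hence
$$\sum_j\int\Phi_{ij}(\Pi,A)\,d\sigma_k\le|p_{\Pi_k}(1)|\,U_i(\Pi_k,A).$$
We conclude by Lemmas 4.1 and 2.4(b). □

## 5. Stationary points of the discretized problems

We return to the notation of Section 2, and write $L_i(c)$, $U_i(c)$ for the numbers (2.5b) of the pair $(G,A)$ at $x(c)$. For $z\in O$, let
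$$B_N(z)\triangleq\rho I+\int\phi_{xx}(x_N(z),y)\,d\mu_z(y),\tag{5.1}$$
where $\mu_z$ is the multiplier of least Euclidean norm for the stationary point $x_N(z)$ of $\mathrm{MMP}_N(c_N(z))$. For large $N$ we have $x_N(O)\subset\operatorname{int}D$, so this is a well-defined Borel function. Let $B$ be the corresponding function for $\psi$. The convergence of multipliers implies that $B_N\to B$ uniformly on $O$.

**Lemma 5.1.** *For large $N$, the matrix $B_N^{1/2}P_NB_N^{1/2}$ belongs to $\mathcal E$ almost everywhere in $O$.*

**Proof.** By Lusin's theorem, almost every $z$ is a point of differentiability of $x_N$, and a density point of a set containing $z$ on which the active indices are constant and the multiplier is continuous. Let $z'\to z$ within this set. Write $x,c,\mu$ and $x',c',\mu'$ for the associated objects, and let $P=P_N(z)$. Every unit vector is a limit of directions of $z'-z$.

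For active $y,\tilde y$, the equality $\phi(x',y)=\phi(x',\tilde y)$ gives $P\nabla_x\phi(x,y)=P\nabla_x\phi(x,\tilde y)$. Hence $P$ annihilates the second sum in
$$c'-c=\sum_y\mu'_y\big(\nabla_x\phi(x',y)-\nabla_x\phi(x,y)\big)+\sum_y(\mu'_y-\mu_y)\nabla_x\phi(x,y).$$
Comparing first order terms, we get $P(I-\rho P)=P(B_N-\rho I)P$. Thus $P=PB_NP$. □

**Theorem 5.2.** *Suppose that Assumption 2.1 holds. For every discretization, every $i$, and every continuous $\eta\ge0$ with compact support in $C$,*
$$\int\eta L_i\,dc\le\liminf_{N\to\infty}\int\eta\,\nu_{N,i}\,dc\le\limsup_{N\to\infty}\int\eta\,\nu_{N,i}\,dc\le\int\eta U_i\,dc.\tag{5.2}$$

**Proof.** For large $N$ and $c\in\operatorname{supp}\eta$, the stationary points of $\mathrm{MMP}_N(c)$ in $D$ correspond bijectively to the solutions $z\in O$ of $c_N(z)=c$. By the area formula,
$$\int\eta\,\nu_{N,i}\,dc=\int_O\eta(c_N(z))\,F_i(I-\rho P_N(z))\,dz.\tag{5.3a}$$
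Every subsequence has a further subsequence along which $P_N$ generates a Young measure $(\pi_z)$. That is, for each continuous $F$, the functions $F(P_N)$ converge weakly$^*$ to $\int F\,d\pi_z$. The substitution $c=c_\infty(z)$ has Jacobian $|\det(I-\rho P_\infty)|$. So it suffices to prove that, for almost every $z$,
$$L_i(c_\infty(z))\le\frac{\int F_i(I-\rho P)\,d\pi_z(P)}{|\det(I-\rho P_\infty(z))|}\le U_i(c_\infty(z)).\tag{5.3b}$$

Let $z$ be a Lebesgue point of $\int F\,d\pi_z$ for a countable dense family of $F$. Put $B=B(z)$ and $\Pi_0=B^{1/2}P_\infty(z)B^{1/2}$. Let $\sigma$ be the image of $\pi_z$ under $P\mapsto\Pi=B^{1/2}PB^{1/2}$. On $Q$, consider the functions
$$r^{-2}\big[e_N(z+rB^{1/2}w)-e_\infty(z)-r\langle x_\infty(z),B^{1/2}w\rangle\big].$$
Let first $N\to\infty$ and then $r\to0$. These functions converge in $C^1$ to $\frac12\langle\Pi_0w,w\rangle$, and the distributions of their Hessians converge to $\sigma$. By Lemma 5.1, the Hessians approach $\mathcal E$ essentially uniformly. Applying Lemma 3.2(a) to a diagonal sequence, we see that $\sigma$ is an admissible measure on $\mathcal E$ with barycenter $\Pi_0$.

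Let $\hat A\triangleq I-\rho B^{-1}$. The matrix $I-\rho P$ has the same eigenvalues as
$$I-\rho\,\Pi^{1/2}B^{-1}\Pi^{1/2}=I-\Pi+\Pi^{1/2}\hat A\Pi^{1/2}.$$
Consequently,
$$F_i(I-\rho P)=F_i(\hat A|_{\operatorname{ran}\Pi})\quad\text{for }\Pi\in\mathcal E.\tag{5.3c}$$
By (2.4), the polynomial (3.1) of $\Pi_0$ and $\hat A$ is
$$\det\big(I+(t(B-\rho I)-B)P_\infty\big)=\frac{\det(G+tA)}{\det(H+\rho I)}.\tag{5.3d}$$
Its value at $t=1$ is $\det(I-\rho P_\infty)$. Finally, $\operatorname{ran}\Pi_0=B^{1/2}T$, and the index of $\hat A$ on this subspace is $\operatorname{ind}A$. Hence (4.5b), applied to $\hat A$, is exactly (5.3b). □

We next show that the bounds are attained when the index set has a dimension to spare.

**Theorem 5.3.** *Suppose that Assumption 2.1 holds, that $Y=[0,1]^d$ with $d>n$, and that $\phi$ is $C^2$. Suppose that $\phi(\hat x,\cdot)$ has a single maximizer, which is interior, and that at this point $\phi_{yy}\prec0$ and $\operatorname{rank}\phi_{xy}=n$. If $D$ and $C$ are sufficiently small, there is a discretization such that*
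$$\int\eta\,\nu_{N,i}\,dc\to\int\eta L_i\,dc$$
*for all $i$ and all continuous $\eta$ with compact support in $C$. There is another for which this holds with $U_i$ in place of $L_i$.*

**Proof.** Here $T=\mathbb R^n$ and $G=-\phi_{xy}\phi_{yy}^{-1}\phi_{yx}\succ0$. Take $D$ so small that these properties persist and the unique maximizer $y(x)$ is an injective $C^1$ function on $D$. Then $B^{1/2}P_\infty B^{1/2}$ stays in a compact subset of $\mathcal P^\circ$. Put
$$\Lambda_i(z)\triangleq L_i(c_\infty(z))\,|\det(I-\rho P_\infty(z))|.$$
By (5.3a), it suffices to arrange that $F_i(I-\rho P_N)\to\Lambda_i$ weakly$^*$ on $O$. The proof for $U_i$ is the same, with Theorem 3.3(b) in place of Theorem 3.3(a). Fix $\varepsilon>0$.

*Step 1: An oscillating cost.* Let $z_0\in O$ and $B_0=B(z_0)$. For $v\in C_c^\infty(\operatorname{int}Q)$, put
$$P(z,w)\triangleq P_\infty(z)+B_0^{-1/2}\nabla^2v(w)B_0^{-1/2},\qquad\Pi(z,w)\triangleq B(z)^{1/2}P(z,w)B(z)^{1/2}.$$
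By Theorem 3.3(a), Lemma 3.2(b) and (5.3c,d), we can choose $v$ so that, at $z=z_0$, we have $\Pi(z,Q)\subset\mathcal P^\circ$ and
$$\int_Q\operatorname{tr}(\Pi-\Pi^2)\,dw<\varepsilon,\qquad\Big|\int_QF_i(I-\rho P)\,dw-\Lambda_i(z)\Big|<\varepsilon\quad\text{for all }i.\tag{5.4}$$
These conditions persist on a closed ball in $O$ about $z_0$.

Fill $O$, up to measure $\varepsilon$, with finitely many disjoint parallelepipeds $z_1+rB_0^{1/2}Q$, each contained in such a ball and carrying its data $B_0,v$. Let $K$ be their union. Extend each $v$ periodically. Define $e^k\triangleq e_\infty$ off $K$, and
$$e^k(z)\triangleq e_\infty(z)+(r/k)^2v(kw)\quad\text{at }z=z_1+rB_0^{1/2}w.$$
Then $e^k$ is convex, $e^k\to e_\infty$ in $C^1$, and $\nabla^2e^k(z)=P(z,kw)$ on $K$. On $O$, the matrices $\Pi^k\triangleq B^{1/2}\nabla^2e^kB^{1/2}$ stay in a compact subset of $\mathcal P^\circ$ that is independent of $k$.

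Let $f_k\triangleq(e^k)^*-\frac12\rho\|\cdot\|^2$ on $D$, where the star denotes the convex conjugate. Off $x_\infty(K)$ we have $f_k=\psi$. Near $x_\infty(K)$, for large $k$, the Hessian of $(e^k)^*$ at $\nabla e^k(z)$ is $\nabla^2e^k(z)^{-1}$. Hence $f_k$ is $C^2$, $f_k\to\psi$ in $C^1(D)$, and there is a $\kappa>0$ such that, for large $k$,
$$\nabla^2f_k(x)\succeq\phi_{xx}(x,y(x))+\kappa I,\qquad x\in D.\tag{5.5}$$

*Step 2: Realization by a subset of $Y$.* Since $\operatorname{rank}\phi_{xy}=n<d$, the implicit function theorem gives, for small $D$, a continuous map $y(x,b,s)$ with the following properties. It is defined for $x\in D$ and small $b\in\mathbb R^n$, $s\in\mathbb R$. It satisfies
$$\nabla_x\phi(x,y(x,b,s))=\nabla\psi(x)+b,$$
and $y(x,0,s)=y(x)$ if and only if $s=0$. Put
$$R_k(x,s)\triangleq f_k(x)-\phi\big(x,\,y(x,\nabla f_k(x)-\nabla\psi(x),s)\big).$$
Then $R_k(\cdot,0)\to0$ uniformly. For fixed small $s>0$, $R_k(\cdot,s)$ converges uniformly to a positive continuous function. Hence there are $s_k\to0$ and $\delta_k\to0$ with $R_k(x,0)<\delta_k<R_k(x,s_k)$ on $D$ for large $k$.

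By the intermediate value theorem, each $x\in D$ has an index $y_{k,x}$ such that $f_k-\delta_k-\phi(\cdot,y_{k,x})$ vanishes at $x$ together with its gradient. Moreover, $y_{k,x}\to y(x)$ uniformly in $x$. We claim that this difference is nonnegative on $D$ for large $k$. By (5.5), it is convex within a fixed distance of $x$. Beyond that distance it converges uniformly to $\psi-\phi(\cdot,y(x))$, which has a positive lower bound, uniform in $x$, because $y(\cdot)$ is injective. This proves the claim. Therefore, on $D$,
$$f_k-\delta_k=\max_{y\in Y^k}\phi(\cdot,y),\qquad Y^k\triangleq\{y\in Y\mid\phi(\cdot,y)\le f_k-\delta_k\text{ on }D\}.$$
Every point of the dense set $Y\setminus y(D)$ belongs to $Y^k$ for large $k$. Thus the compact sets $Y^k$ converge to $Y$.

*Step 3: Passage to finite sets.* Fix a large $k$. Let finite sets $Y'\subset Y^k$ converge to $Y^k$, and let $P'$ be their matrices (2.3b). Their functions (2.3a) converge to $e^k+\delta_k$. Hence $\Pi'\triangleq B^{1/2}P'B^{1/2}$ converges weakly to $\Pi^k$ on $O$.

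Lemma 5.1 and the convergence $B_N\to B$ hold for every discretization. It follows that $|\operatorname{tr}(\Pi'^2-\Pi')|\le\varepsilon$ almost everywhere as soon as $Y'$ is close enough to $Y$. Expanding the squared Frobenius norm, we obtain
$$\limsup_{Y'\to Y^k}\int_O\|\Pi'-\Pi^k\|^2\,dz\le\int_O\big[\operatorname{tr}(\Pi^k-(\Pi^k)^2)+\varepsilon\big]\,dz.$$
As $k\to\infty$, continuous functions of $(z,P(z,kw))$ converge weakly$^*$ to their averages over $w$. By (5.4), the right side above is therefore $O(\varepsilon)$ for large $k$, and the weak$^*$ limit of $F_i(I-\rho\nabla^2e^k)$ is within $O(\varepsilon)$ of $\Lambda_i$ in $L^1(O)$. Since $F_i$ is uniformly continuous on bounded sets, a diagonal choice with $\varepsilon\to0$ gives the required discretization. □

**Example 5.4.** Let $A$ be symmetric with $I+A$ nonsingular, and let
$$\phi(x,(y,s))=\tfrac12\langle Ax,x\rangle+\langle x,y\rangle-\tfrac12\|y\|^2-s^2,\qquad(y,s)\in[-1,1]^{n+1}.$$
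After rescaling the cube, Theorem 5.3 applies with $G=I$.

For $A=\operatorname{diag}(3,3,-\frac12,-\frac12)$, the origin is a nondegenerate local minimizer of $\psi$, and
$$p(t)=1+5t+\tfrac{13}4t^2-\tfrac{15}2t^3+\tfrac94t^4,\qquad p(1)=4.$$
The least limiting mean numbers of points of index $0,1,2$ are $37/16$, $15/8$, $9/16$. The greatest are $4,4,1$.

For $A=\frac12\operatorname{diag}(I_k,-I_k)$, the least and greatest limiting mean numbers of local minimizers are $(4/3)^k$ and $2^k$. Thus the choice of grids can change the count by an exponential factor, while even the best choice leaves exponentially many minimizers.

By (2.5b), $\sum L_i=\sum U_i$ exactly when the nonzero roots of $p$ all have the same sign. In that case the two bounds coincide, and the counts have the form found in [4].

Finally, we return to consistency in the sense of [12, Definition 2.6].

**Corollary 5.5.** *Suppose that Assumption 2.1 holds, that $A$ is positive definite on $\ker G$ at $c=0$, and that $C$ is sufficiently small. Fix any discretization.*

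(a) *For all $c$ in a dense $G_\delta$ subset of $C$, the point $x(c)$ is an accumulation point of local minimizers of the problems $\mathrm{MMP}_N(c)$.*

(b) *Let $\theta_N(\cdot,c)$ vanish at the local minimizers of $\mathrm{MMP}_N(c)$, and let $\theta\le0$ be upper semicontinuous in $(x,c)$. Suppose that for every $c\in C$, $\limsup\theta_N(x_N,c)\le\theta(x,c)$ whenever $x_N\to x$ along a subsequence. Then $\theta(\hat x,0)=0$.*

**Proof.** By Lemma 2.4, we may assume that $L_0>0$ on $C$. Let $C_N$ be the interior of the set of $c\in C$ for which $\mathrm{MMP}_N(c)$ has a local minimizer in $\operatorname{int}D$. A small perturbation of a cost with a strict local minimizer has a local minimizer nearby, so $C_N$ contains every $c$ with $\nu_{N,0}(c)>0$. By Theorem 5.2, each open set $\bigcup_{N\ge k}C_N$ is dense in $C$. Baire's theorem gives (a).

For the values of $c$ in (a), consistency gives $\theta(x(c),c)=0$. Letting $c\to0$ gives (b). □

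When $G\succ0$, the hypothesis on $A$ is vacuous, and $\hat x$ may be a strict local maximizer. Hence no choice of grids allows such a consistent optimality function to enforce the second order necessary condition $H\succeq0$.

## 6. Conclusion

Near a nondegenerate stationary point, we have bounded the limiting mean number of stationary points of each index over all discretizations that are chosen independently of the linear perturbation. The lower bound is read from the signs of the coefficients of $\det(G+tA)$. Under the hypotheses of Theorem 5.3 it is the exact minimum, and one discretization attains it for all indices together.

The bounds also hold for index sets of lower dimension and for several active indices. We have not determined whether they are attained there, except where they coincide. Grids that adapt to the perturbation are outside the scope of these results.
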